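# ShrinQ: Quantizing High-Dimensional Vectors with the Optimal Error Bound up to Polylogarithmically Many Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating inner products from short codes is the central step of quantization-based nearest neighbor search. RaBitQ does this with an unbiased estimator whose error bound is optimal up to a constant factor, and the best leading constant is now known for the mean squared error. We determine the optimal code length for an error bound up to an *additive polylogarithmic* term. Let $z$ be the two-sided Gaussian quantile of $\delta\le0.99$. In every dimension $D$, error $\epsilon$ with failure probability $\delta$ costs

$$\frac D2\log_2\Big(1+\frac{(z/\epsilon-1)^2}{D}\Big)\pm\mathrm{polylog}\frac1{\epsilon\delta}\quad\text{bits}.$$

If each side of the confidence interval may fail with probability at most $\delta/2$, the same formula holds without the "$-1$", and an unbiased estimator attains it. The lower bounds cover all encoders and all estimators, including biased and nonlinear ones.

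## 1 Introduction

Approximate nearest neighbor search commonly stores a short code for each data vector and estimates distances from the codes. A confidence interval for each estimate tells the search which candidates it can discard. RaBitQ, by Gao and Long [1], provides such an interval. It maps a unit vector $\mathbf o\in\mathbb R^D$ to $D$ bits and one stored scalar. Its main theorem states that the resulting estimator of $\langle\mathbf o,\mathbf q\rangle$ is unbiased and has error $O(\sqrt{\log(1/\delta)/D})$ with probability $1-\delta$. This order is optimal [2], and the method has been extended to longer codes [3].

For the mean squared error, the best value with $BD$ bits is $(1+o(1))/((4^B-1)D)$ [4, 5]. Two difficulties arise in going further.

*Precision.* A relative change of $D^{-1/2}$ in the error corresponds to about $\sqrt D$ bits, and the converse in [5] gives up terms of this order.

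*Criterion.* That converse bounds a Fisher information. This controls second moments, but it does not determine the coverage of one given interval.

In this paper we resolve both difficulties. With $D$ bits and a fixed $\delta$, the smallest possible error bound is

$$\epsilon=\frac{z}{1+\sqrt{3D}}\Big(1\pm\frac{\mathrm{polylog}\,D}{D}\Big).\tag{1}$$

The corresponding value for RaBitQ is asymptotically $z\sqrt{(\pi/2-1)/D}$. We attain (1) by slightly **shrin**king the unbiased estimator of a spherical **q**uantizer, and call the method ShrinQ.

**Table 1: Comparison with existing optimality results.**

| | Criterion | Setting | Optimal length known up to |
|---|---|---|---|
| RaBitQ and its extension [1–3] | Error bound | Finite $D$ | A constant factor |
| Hadar et al. [6] | Mean squared error | Unlimited i.i.d. samples | A factor $1+o(1)$ |
| [4, 5] | Mean squared error | Fixed bits per dimension | A factor $1+o(1)$ |
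| ShrinQ (new) | Error bound | Every $D$ and $\epsilon$ | Additive $\mathrm{polylog}(1/\epsilon\delta)$ |

Our contributions are as follows.

1. We prove a lower bound on the code length of every method that is tight up to $\mathrm{polylog}(1/\epsilon\delta)$ bits. This is the main result.
2. We give matching estimators, with and without the requirement of equal tails.
3. We obtain the price of equal tails. At one bit per dimension and fixed $\delta$, it is $\frac{\sqrt3}{4\ln2}\sqrt D\pm\mathrm{polylog}\,D$ bits.

Section 2 defines the problem. Section 3 presents ShrinQ and Section 4 the lower bound. Section 5 reviews related work and Section 6 concludes. All proofs are in the appendix.

## 2 Inner Product Estimation and Quantization

**Methods.** A $k$-bit method has a random seed, an encoder and an estimator. The encoder maps the seed and a unit vector $\mathbf o\in\mathbb R^D$ to a code in $\{0,1\}^k$. The estimator maps the seed, the code and a unit vector $\mathbf q$ to a real number. Both are arbitrary measurable maps. As with the random rotation in [1], the seed is not counted in the code length.

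**Guarantees.** Let $\mathrm{err}$ be the estimate minus $\langle\mathbf o,\mathbf q\rangle$. We consider two guarantees, indexed by $\chi\in\{0,1\}$. Each must hold for every fixed pair $\mathbf o,\mathbf q$.

- $\chi=1$ (two-sided): $\mathbb P\{|\mathrm{err}|>\epsilon\}\le\delta$.
- $\chi=0$ (equal tails): $\mathbb P\{\mathrm{err}>\epsilon\}\le\delta/2$ and $\mathbb P\{\mathrm{err}<-\epsilon\}\le\delta/2$.

Throughout, $D\ge1$, $0<\epsilon<1$ and $0<\delta\le0.99$.

**Table 2: Notations.**

| Notation | Definition |
|---|---|
| $\varphi,\ \bar\Phi,\ z$ | The standard normal density and upper tail; $2\bar\Phi(z)=\delta$ |
| $N,\ \nu,\ L$ | $z^2/\epsilon^2$; $\ 1/\min(N,D)$; $\ 2+\ln(1/\epsilon\delta)$ |
| $F_\chi$ | $\frac D2\log_2\big(1+(\sqrt N-\chi)^2/D\big)$ |
| $T_tv$ | The uniform law on the unit vectors $w$ with $\langle w,v\rangle=t$ |
| $T_t\lambda,\ U$ | The mixture of $T_tv$ over $v\sim\lambda$; the uniform law on the sphere |

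**Conventions.** The symbols $c$, $C$ and $O(\cdot)$ involve absolute constants only. We write $\tilde O(f)$ for a quantity of absolute value at most $CL^Cf$. Note that

$$0.01\le z\le\sqrt{2L},\qquad \ln N\le3L,\qquad 1\le N\nu\le 1+N/D\le2N\nu.$$

When $\min(N,D)\le C_0L^{C_0}$, our theorems are elementary (Appendix B). Elsewhere we assume the opposite for a sufficiently large constant $C_0$. Thus every quantity $\tilde O(\nu^{1/4})$ that occurs is as small as needed.

## 3 The ShrinQ Method

Section 3.1 describes the index phase and Section 3.2 constructs the estimators. Section 3.3 summarizes the method.

### 3.1 Quantizing the Data Vectors

We use a random spherical codebook, as in [7]. Given a parameter $I\in[N/2,2N]$, put $\sigma=I^{-1/2}$ and $\alpha_*=\sqrt{I/(D+I)}$. The seed consists of $2^k-1$ independent uniform unit vectors, where

$$k=\Big\lceil\tfrac D2\log_2(1+I/D)+CL\Big\rceil.\tag{2}$$

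The quantized vector $\bar{\mathbf o}$ is the first codeword whose inner product with $\mathbf o$ lies in $[\alpha_*,\alpha_*(1+N^{-3})]$. If there is none, the remaining code is used and $\bar{\mathbf o}=0$.

### 3.2 Constructing the Estimators

The number $\mu=\mathbb E\langle\bar{\mathbf o},\mathbf o\rangle$ does not depend on $\mathbf o$. Define

$$\hat\rho_0=\frac{\langle\bar{\mathbf o},\mathbf q\rangle}{\mu},\qquad \hat\rho_1=\hat\rho_0-\sigma\hat\rho_0(1-\hat\rho_0^2).\tag{3}$$

Let $\rho=\langle\mathbf o,\mathbf q\rangle$. As in [1], the noise in $\hat\rho_0$ is proportional to $\sqrt{1-\rho^2}$, so the worst case is $\rho=0$. Shrinking reduces the noise there and introduces a bias where the noise is smaller. Hodges and Lehmann used this principle for a binomial proportion [8]. The next lemma converts a bias into an equivalent amount of noise.

**Lemma 3.1 (Bias as Noise).** *If $G$ is standard normal and $s>0$, then $|sG+b|$ is stochastically dominated by $se^{b^2/(2s^2)}|G|$.*

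**Theorem 3.2 (Estimator).** *For all $D,\epsilon,\delta$ and $\chi$, some method with at most $F_\chi+\tilde O(1)$ bits satisfies guarantee $\chi$. For $\chi=0$ its estimator is unbiased.*

### 3.3 Summary of ShrinQ

The index phase takes $I$ slightly above $(\sqrt N-\chi)^2$, samples the codebook and stores the index of $\bar{\mathbf o}$. No scalar is stored per vector. The query phase returns $\hat\rho_\chi$.

## 4 The Optimality of the Code Length

**Theorem 4.1 (Lower Bound).** *For all $D,\epsilon,\delta$ and $\chi$, every $k$-bit method that satisfies guarantee $\chi$ has $k\ge F_\chi-\tilde O(1)$.*

Theorems 3.2 and 4.1 together give the formula in the abstract, and solving $F_1=D\pm\tilde O(1)$ gives (1). The price of equal tails follows from

$$F_0-F_1=\frac{D\sqrt N}{(D+N)\ln2}+O(1).$$

The proof takes $\mathbf o$ uniform and reveals information about it in rounds. In each round, either the unrevealed part looks nearly uniform to a query, or we find a direction that the code describes well. The code length limits how much can be found.

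The revealed information is itself worth about $\sqrt D$ bits at one bit per dimension. To avoid losing this much, we use only queries orthogonal to the revealed random vectors. The rounds also start small, so that the code cannot gain much by treating these vectors as side information.

### 4.1 Revealing the Data Vector in Rounds

We may assume $k\le F_0$. We may also assume $D\le\lceil N^2\rceil$, since restricting to a subspace of that dimension changes $F_\chi$ by $O(1)$. Thus $\ln D\le7L$. For a large constant $C_1$, put

$$\Lambda=30L,\quad K=\lceil C_1L^9\rceil,\quad J=\lceil20KL\rceil,\quad p_0=(ND)^{-3},$$

$$W_i^2=\frac1N\min\Big\{\big(1+\tfrac1{2K}\big)^i,\ N^{\chi/2}\Big\},\qquad r_i=\Lambda W_i.$$

The constant $C_0$ is chosen after $C_1$. Constants in $\tilde O(\cdot)$ may depend on $C_1$, and those in $O(\cdot)$ do not.

Let $\mathbf o$ be uniform and independent of the seed. Start with $\mathcal H_0=\mathcal V_0=\mathbb R^D$ and $x_0=v_0=\mathbf o$, and reveal the seed and the code. Round $i=0,\dots,J-1$ has two steps.

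1. Draw $u_i\sim T_{r_i}x_i$ in $\mathcal H_i$ with fresh randomness, and reveal it. Let $x_{i+1}$ be the normalized projection of $x_i$ onto $\mathcal H_{i+1}=\mathcal H_i\cap u_i^\perp$. Let $v_i'$ be the normalized projection of $v_i$ onto $\mathcal V_i\cap u_i^\perp$.
2. Lemma C.1 assigns a list of at most $e^{3\Lambda^2}$ unit vectors to the current conditional law of $v_i'$. Reveal the index of the member $e_i$ that maximizes $|\langle v_i',e_i\rangle|$, and reveal $\tau_i=\langle v_i',e_i\rangle$. Let $v_{i+1}$ be the normalized projection of $v_i'$ onto $\mathcal V_{i+1}=\mathcal V_i\cap u_i^\perp\cap e_i^\perp$.

Let $\mathcal F_i$ be everything revealed before round $i$. We have $\dim\mathcal H_i=D-i$, $\dim\mathcal V_i=D-2i$ and

$$x_i=a_i+\beta_iv_i,$$

where $a_i\in\mathcal H_i\cap\mathcal V_i^\perp$ and $\beta_i>0$ are determined by $\mathcal F_i$. Put $\alpha_i=|a_i|$ and

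$$\ell_i=-\sum_{j<i}\ln(1-\tau_j^2),\qquad I_i=\frac{D\alpha_i^2}{\beta_i^2},\qquad \epsilon_i=\epsilon\prod_{j<i}(1-r_j^2)^{-1/2}.$$

### 4.2 Bounding What the Code Describes

**Lemma 4.2 (Budget).** *There is a number $\ell^*=\frac2D(k\ln2+\tilde O(1))$ with $\mathbb P\{\ell_J>\ell^*\}\le p_0$. The conditional laws of $v_i$ and $v_i'$ almost surely have densities with respect to $U$. Except with probability $p_0$, the density of $v_i'$ given $(\mathcal F_i,u_i)$ is at most $e^{\Lambda(D-2i-1)}$.*

Put $\bar\ell=\max\{\ell^*,\ln(1+0.9N/D)\}$ and $\bar N=D(e^{\bar\ell}-1)$. Our goal is

$$\bar N\ge N-2\chi\sqrt N-\tilde O(N\nu),\tag{4}$$

so we may assume $\bar N\le N$. The unused fraction of the budget is $d_i=(1-\ell_i/\bar\ell)_+$, with mean $\bar d_i$. The signal-to-noise ratio for testing two inner products $2\epsilon_i$ apart will turn out to be

$$s_i^2=\epsilon_i^2\big(I_i(1+W_i^2)+\chi/W_i^2\big).$$

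**Lemma 4.3 (Available Accuracy).** *There are events $\mathcal G_i\in\mathcal F_i$ of probability at least $1-2p_0$ on which $I_i\le2N$, and*

$$\epsilon^{-2}\,\mathbb E[s_i^2;\mathcal G_i]\le\bar N+NW_i^2+\frac{\chi}{W_i^2}-\frac N2\bar d_i+N\sum_{j<i}r_j^2\bar d_j+\tilde O(N\nu).$$

### 4.3 Bounding What the Guarantee Requires

**Lemma 4.4 (Required Accuracy).** *For $1\le i<J$,*

$$N\le\epsilon^{-2}\,\mathbb E[s_i^2;\mathcal G_i]+O(L^8)(D+N)\,\mathbb E\tau_i^2+\tilde O(N\nu).$$

The term with $\tau_i^2$ is paid for by a decrease of $\bar d_i$. Since $\bar d_i$ cannot become negative, (4) follows (Appendix G).

## 5 Related Work

**Randomized Quantization.** DRIVE and EDEN [9], RaBitQ [1, 3], QJL [10] and TurboQuant [11] combine a random transformation with scalar quantization. Recent studies treat blocks of coordinates [12] and fast transformations [13]. These methods are computationally efficient. Our subject is the limit that applies to all methods.

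**Optimal Constants.** The constant $1/(4^B-1)$ for the mean squared error is attained by Ordentlich and Polyanskiy [4]. The converse is due to Safaryan et al. [14] for unbiased vector reconstructions and to Balasubramanian et al. [5] for arbitrary estimators. The latter is the closest earlier work, and it uses a Gaussian prior of the same order of width as our widest one. Hadar et al. [6] find the leading constant for estimating a correlation. They also show that a query with known correlation can serve as side information. Our lower bound has to exclude such a gain in the worst case.

**Proof Techniques.** Averaging two-point tests is the method of Ziv and Zakai [15]. Revealing information until a measure becomes simple is the idea behind pinning [16] and stochastic localization [17]. Controlling random projections through two independent copies follows Diaconis and Freedman [18] and Reeves [19]. Klartag and Regev [20] used random sections of the sphere for communication lower bounds.

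## 6 Conclusion

We have determined the code length of an error bound for inner products up to $\mathrm{polylog}(1/\epsilon\delta)$ bits. The result concerns code length only: the codebook is exponentially large, and we report no experiments. The exponent in the remainder is not optimized, and the theorems are informative only when $\min(N,D)$ exceeds a fixed power of $L$. Efficient encoding at this precision and exponentially small $\delta$ are not addressed here.

# Appendix

## A Preliminaries

**Coordinates on the sphere.** The vector $\xi$ of the first $i$ coordinates of a uniform unit vector in $\mathbb R^n$ has density $c_{n,i}(1-|\xi|^2)^{(n-i-2)/2}$. For $i^2\le n$ we have $c_{n,i}=(n/2\pi)^{i/2}(1+O(i^2/n))$. We use two standard facts.

- **(S1)** If $i$, $D-n$ and $|\zeta|$ are $\tilde O(1)$, the density of $\sqrt D\xi$ at $\zeta$ is $1+\tilde O(1/D)$ times the standard Gaussian density.
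- **(S2)** $\mathbb Ee^{n|\xi|^2/4}\le2^{i/2}$. This is Jensen's inequality applied to the squared norm of a Gaussian vector.

**Lemma A.1 (Splitting).** *Let $\mathcal V$ have codimension $i$ in an $n$-dimensional space. Let $x=a+\beta v$ be a unit vector, where $a\perp\mathcal V$, $|a|=\alpha$, $\beta>0$ and $v\in\mathcal V$ is a unit vector. Write $q\sim T_\rho x$ as $y+\sqrt{1-|y|^2}\,w$ with $y\perp\mathcal V$ and $w\in\mathcal V$. In coordinates on $\mathcal V^\perp$ whose first axis is along $a$,*

$$y=\rho a+\sqrt{1-\rho^2}\,(\beta\xi_1,\xi_2,\dots,\xi_i),$$

*where $\xi$ consists of $i$ coordinates of a uniform unit vector in $\mathbb R^{n-1}$. In particular, the law of $y$ does not depend on $v$. Given $y$, we have $w\sim T_tv$ in $\mathcal V$, where*

$$t=\frac{\rho-\alpha y_1}{\beta\sqrt{1-|y|^2}}=\frac{\beta\rho-\alpha\sqrt{1-\rho^2}\,\xi_1}{\sqrt{1-|y|^2}},\qquad\frac{1-t^2}{1-\rho^2}=\frac{1-|\xi|^2}{1-|y|^2}.$$

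*Proof.* Write $q=\rho x+\sqrt{1-\rho^2}\,g$, where $g$ is a uniform unit vector in $x^\perp$. Let $f_1,\dots,f_i$ be the axes of $\mathcal V^\perp$. Take $\xi$ to be the coordinates of $g$ along the orthonormal vectors $\beta f_1-\alpha v,f_2,\dots,f_i$. The rest of $g$ has squared norm $1-|\xi|^2$ and a uniform direction in $\mathcal V\cap v^\perp$. The formulas follow by taking components. ∎

**Hellinger distance.** Let $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Then $h$ is a metric that does not increase under measurable maps. Its square is at most the $L^1$ distance and at most the chi-squared divergence. For $A,A'>0$,

$$\int\min(Ap,A'p')\ge\min(A,A')\Big(1-\min\Big\{h,\ h^2\Big(1+\frac1{|\ln(A/A')|}\Big)\Big\}\Big).\tag{5}$$

The first bound holds because the total variation distance is at most $h$. For the second, let $A=\kappa A'$ with $\kappa<1$. Then $\min(Ap,A'p')=Ap-A'(\kappa p-p')_+$. Now use $(\kappa p-p')_+\le\frac\kappa{1-\kappa}(\sqrt p-\sqrt{p'})^2$ and $\frac1{1-\kappa}\le1+\frac1{|\ln\kappa|}$.

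## B The Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* By scaling, let $s=1$. At $y>0$, the logarithm of the ratio of the two densities is $\ln\cosh(by)-(1-e^{-b^2})y^2/2$. This is concave in $y^2$ and vanishes at $0$. So the ratio is at least $1$ on an initial interval and at most $1$ afterwards, which gives the domination. ∎

*Proof of Theorem 3.2.* First suppose $\min(N,D)=\tilde O(1)$. Then $F_\chi=\tilde O(1)$, so Theorem 4.1 is trivial, and it suffices to give an unbiased method with equal tails and $\tilde O(1)$ bits.

- If $D=\tilde O(1)$, round each coordinate without bias to a grid of spacing $\epsilon/\sqrt D$.
- If $N=\tilde O(1)$, store the signs of $\langle g,\mathbf o\rangle$ for $O(L/\epsilon^2)$ Gaussian vectors $g$, as in [10]. Average the terms $\sqrt{\pi/2}\,\mathrm{sign}\langle g,\mathbf o\rangle\cdot\langle g,\mathbf q\rangle$, which are independent, unbiased and $O(1)$-sub-Gaussian.

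Otherwise we use ShrinQ. For $\alpha$ in the window of Section 3.1,

$$1-\alpha^2=(1-\alpha_*^2)\big(1-O(N^{-2}/D)\big).$$

Since $\alpha_*\sqrt D\ge1$, one codeword hits the window with probability at least $cN^{-3}(1+I/D)^{-D/2}$. By (2), all codewords miss it with probability at most $\delta N^{-3}$. Hence $\mu=\alpha_*(1+O(N^{-3}))$.

Given a hit with inner product $\alpha$, rotation invariance about $\mathbf o$ gives

$$\langle\bar{\mathbf o},\mathbf q\rangle=\alpha\rho+\sqrt{1-\alpha^2}\sqrt{1-\rho^2}\,Z/\sqrt D,$$

where $Z/\sqrt D$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. This is the decomposition used in [1], and it shows that $\hat\rho_0$ is unbiased. By (S2), there is a hit with $|Z|\le4L$ except with probability $O(\delta\nu)$. On this event, with $g=1-\sigma+3\sigma\rho^2$,

$$(\hat\rho_0-\rho)/\sigma=\sqrt{1-\rho^2}\,Z+\tilde O(1/N),$$

$$(\hat\rho_1-\rho)/\sigma=g\sqrt{1-\rho^2}\,Z-\rho(1-\rho^2)+\tilde O(1/N),$$

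where the second line is by Taylor expansion of (3). By (S1), replacing $Z$ by a standard normal variable costs a factor $1+\tilde O(\nu)$ in probability.

For $|\rho|=1$ the main terms vanish. Otherwise apply Lemma 3.1 to the second line. The logarithm of the resulting scale is

$$\ln g+\tfrac12\ln(1-\rho^2)+\frac{\rho^2(1-\rho^2)}{2g^2}\le-\sigma+\tfrac92\sigma\rho^2-\tfrac34\rho^4\le-\sigma+7\sigma^2,$$

where we used $g^{-2}\le1+3\sigma$. Thus the failure probability for $\chi=1$, and twice each one-sided failure probability for $\chi=0$, is at most

$$(1+\tilde O(\nu))\cdot2\bar\Phi\big(\epsilon(\sqrt I+\chi)(1-\tilde O(\nu))\big)+O(\delta\nu).\tag{6}$$

Take $I=(\sqrt N-\chi)^2+AN\nu$, so that $\epsilon(\sqrt I+\chi)\ge z(1+A\nu/3)$. Since $\bar\Phi(z+t)\le e^{-zt}\bar\Phi(z)$ for $t\ge0$, some $A=\tilde O(1)$ makes (6) at most $\delta$. By (2), $k\le F_\chi+O(A+L)$. ∎

## C The Analysis for Random Sections

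In this appendix all spaces have dimension between $D/2$ and $D$.

**Lemma C.1.** *To every law $\lambda$ on the unit sphere of $\mathbb R^m$ one can assign a list $\mathcal E$ of at most $e^{3\Lambda^2}$ unit vectors with the following property. If $\lambda$ has density at most $e^{\Lambda m}$, then*

$$h^2(T_t\lambda,U)\le O(\Lambda^6)\ \mathbb E_{v\sim\lambda}\max_{e\in\mathcal E}\langle v,e\rangle^2\qquad\text{for all }|t|\le\Lambda/\sqrt m.$$

*Proof.* Form a random list from a unit vector along $\mathbb Ev$ and $\lceil e^{2\Lambda^2}\rceil$ independent samples of $\lambda$. Let $\theta$ be the mean of $\max_e\langle v,e\rangle^2$ over $v$ and the list. Let $\mathcal E$ be the first list of this length, in an enumeration of lists from a countable dense set, that attains at least $\theta/2$. This choice is measurable. It suffices to prove the bound $O(\Lambda^6\theta)$.

Let $\gamma=\langle v,v'\rangle$ for independent $v,v'\sim\lambda$. Then $|\mathbb Ev|^2\le\theta$ and

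$$1/m\le\mathrm{tr}\big((\mathbb Evv^\top)^2\big)=\mathbb E\gamma^2\le\theta.$$

Call $v$ *heavy* if $\lambda\{v':|\gamma|>\Lambda^{-2}\}\ge e^{-2\Lambda^2}$. For a heavy $v$, the samples contain such a $v'$ with probability at least $1/2$. So the heavy vectors have mass $p\le2\Lambda^4\theta$, and we are done if $p>1/2$.

Otherwise let $\tilde\lambda$ be $\lambda$ conditioned on not being heavy. Then $h^2(T_t\lambda,T_t\tilde\lambda)\le2p$. For two independent samples of $\tilde\lambda$,

$$0\le\tilde{\mathbb E}\gamma=|\tilde{\mathbb E}v|^2\le8(\theta+p^2),\qquad\tilde{\mathbb E}\gamma^2\le4\theta,\qquad\tilde{\mathbb P}\{|\gamma|>\Lambda^{-2}\}\le2e^{-2\Lambda^2}.\tag{7}$$

The density of $T_t\tilde\lambda$ at $w$ is the average of the density of $\tilde\lambda$ over $T_tw$. By Bayes' rule, its squared $L^2(U)$ norm is $\tilde{\mathbb E}R(\gamma)$, where

$$R(\gamma)=\frac{c_{m,2}\,(1-\gamma^2)^{-1/2}\big(1-\frac{2t^2}{1+\gamma}\big)_+^{(m-4)/2}}{c_{m,1}^2\,(1-t^2)^{m-3}}.$$

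Here the numerator is the joint density of $(\langle w,v\rangle,\langle w,v'\rangle)$ at $(t,t)$ for $w\sim U$, and the denominator is the product of the marginals.

We have $R(0)=1+O(\Lambda^4/m)$. For $|\gamma|\le\Lambda^{-2}$, the first two derivatives of $\ln R$ are $O(\Lambda^2)$. On this range, therefore,

$$R(\gamma)\le R(0)+R'(0)\gamma+C\Lambda^4\gamma^2,\qquad R'(0)=O(\Lambda^2).$$

For large $C$ the quadratic is nonnegative everywhere. Outside this range we use $R\le Ce^{\Lambda^2}(1-\gamma^2)^{-1/2}$ and split in two parts.

- The part with $1-\gamma^2\ge e^{-4\Lambda}$ contributes $O(e^{2\Lambda-\Lambda^2})$, by (7).
- The other part contributes $O(\sqrt m\,e^{\Lambda^2+\Lambda m-2\Lambda(m-4)})$, by the density bound.

Both are $O(1/m)$. Hence the chi-squared divergence $\tilde{\mathbb E}R-1$ is $O(\Lambda^6\theta)$. ∎

The next lemma passes from inner products near zero to larger ones.

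**Lemma C.2.** *Let $0<r\le1/2$, $v\sim\lambda$ and $w_0\sim T_rv$. Let $\lambda_{w_0}$ be the law, given $w_0$, of the normalized projection $v'$ of $v$ onto $w_0^\perp$. If $|t_1|,|t_2|\le r/2+\Lambda/(4\sqrt D)$, then*

$$h^2(T_{t_1}\lambda,T_{t_2}\lambda)\le4\big(1+\sqrt D\,|t_1-t_2|\big)^2\ \mathbb E\sup_{|t|\le\Lambda/\sqrt D}h^2(T_t\lambda_{w_0},U).$$

*Proof.* By the triangle inequality, it suffices to prove the bound with factor $4$ when $|t_1-t_2|\le1/\sqrt D$. Let $t_0$ be the point of $[-r/2,r/2]$ nearest to $t_1$. Put

$$b=t_0/r,\qquad t_j'=\frac{t_j-t_0}{\sqrt{(1-b^2)(1-r^2)}}.$$

Then $|t_j'|\le\Lambda/\sqrt D$. Draw $w'\sim T_{t_j'}v'$ in $w_0^\perp$ and set $w=bw_0+\sqrt{1-b^2}\,w'$. We have $\langle w,v\rangle=t_j$, and the law of $w$ given $v$ is invariant under rotations that fix $v$. So $w\sim T_{t_j}\lambda$.

The map $(w_0,w')\mapsto w$ is the same for $j=1,2$. Hence $h^2(T_{t_1}\lambda,T_{t_2}\lambda)\le\mathbb E\,h^2(T_{t_1'}\lambda_{w_0},T_{t_2'}\lambda_{w_0})$. The triangle inequality through $U$ finishes the proof. ∎

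## D The Proof of Lemma 4.2

A *label* consists of a code and a sequence of list indices. For each number of indices up to $J$, there are at most $M=2^ke^{3\Lambda^2J}$ labels. Each list is a measurable function of the revealed history. Extend these functions arbitrarily to histories that do not occur.

For a fixed label, consider the *forced run*, which uses that label in place of the true code and the maximizing indices. By Lemma A.1 and induction, $v_i$ and $v_i'$ are conditionally uniform in the forced run.

Let $n_0=D/2-J-1$ and $m=D-2i-1$. Since $n_0\le(m-3)/2$, the conditional mean of $(1-\tau_i^2)^{-n_0}$ in the forced run is at most $2c_{m,1}\le D$. By Markov's inequality,

$$n_0\ell_J\le\ln(M/p_0)+J\ln D$$

except with probability $p_0/M$. The true run equals the forced run for the true label. A union bound proves the first claim, since $k=\tilde O(D)$.

For the densities, fix a label with $i$ indices, and let $A$ be the event that it is the true label so far. On $A$, the true conditional law is the uniform law of the forced run, further conditioned on $A$. Its density is thus at most $1/P$, where $P$ is the probability of $A$ given the forced history.

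We have $\mathbb P(A\cap\{P\le p_0/M\})\le p_0/M$. Summing over labels, the density is at most $M/p_0$ except with probability $p_0$. Finally, $\ln(M/p_0)\le\frac32DL+\tilde O(1)\le\Lambda m$. ∎

## E The Proof of Lemma 4.3

Apply Lemma A.1 to $u_j$, and denote the resulting vectors by $y^{(j)}$ and $\xi^{(j)}$. For $j=0$ both are zero. If $t$ is the inner product given by that lemma, then

$$\beta_{j+1}^2=\beta_j^2\,\frac{(1-t^2)(1-\tau_j^2)}{1-r_j^2}.$$

Therefore

$$\beta_i^2=e^{Y_i-\ell_i},\qquad Y_i=\sum_{j<i}\ln\frac{1-|\xi^{(j)}|^2}{1-|y^{(j)}|^2}.$$

Let $\mathcal G_i$ be the event that $\ell_i\le\bar\ell$ and $D|\xi^{(j)}|^2\le J^2$ for all $j<i$. By Lemma 4.2 and (S2), it has probability at least $1-2p_0$. We work on $\mathcal G_i$.

For $j\le i$ we have $Y_j\ge-\tilde O(1/D)$. Hence

$$I_j=D(e^{\ell_j-Y_j}-1)\le\bar N+\tilde O(N\nu)\le2N,\tag{8}$$

and $\alpha_j^2\le\min(1,2N/D)\le2/(\nu D)$. Next, for $j<i$,

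$$|y^{(j)}|^2=r_j^2\alpha_j^2+Z_j+\tilde O(1/D),\qquad Z_j=2r_j\alpha_j\beta_j\sqrt{1-r_j^2}\;\xi_1^{(j)}.$$

Since $r_j^2=\tilde O(N^{-1/2})$, all $|y^{(j)}|^2$ and $Y_j$ are $\tilde O(\nu^{-1/2}/D)$, and their squares are $\tilde O(1/D)$. Thus

$$Y_i=\sum_{j<i}(r_j^2\alpha_j^2+Z_j)+\tilde O(1/D).$$

By concavity of $1-e^{-\ell}$, we have $\alpha_j^2\ge(1-d_j)\bar N/(D+\bar N)-2|Y_j|$. Also $r_j^2Y_j=\tilde O(1/D)$. This gives

$$(D+\bar N)Y_i\ge\bar N\sum_{j<i}r_j^2(1-d_j)+(D+\bar N)\sum_{j<i}Z_j-\tilde O(N\nu).\tag{9}$$

Put $\Delta=D(e^{\bar\ell}-e^{\ell_i})$. By convexity, $\Delta\ge\bar Nd_i\ge0.9Nd_i$. Expanding $e^{-Y_i}$ gives

$$I_i=\bar N-\Delta(1-Y_i)-(D+\bar N)Y_i+\tilde O(N\nu).\tag{10}$$

Moreover, $\epsilon_i^2/\epsilon^2=1+\sum_{j<i}r_j^2+\tilde O(1/N)$ and $\sum_{j<i}r_j^2\le J\Lambda^2W_i^2$. We obtain

$$\frac{s_i^2}{\epsilon^2}\le I_i+\bar N\sum_{j<i}r_j^2+NW_i^2+\frac\chi{W_i^2}+\tilde O(N\nu)\tag{11}$$

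$$\le\bar N+NW_i^2+\frac\chi{W_i^2}-\frac N2d_i+N\sum_{j<i}r_j^2d_j-(D+\bar N)\sum_{j<i}Z_j+\tilde O(N\nu),\tag{12}$$

where (11) is by (8) and (12) is by (9) and (10). The terms $\bar N\sum r_j^2$ have cancelled.

On the event $\mathcal G_j\cap\{D|\xi^{(j)}|^2\le J^2\}$, which contains $\mathcal G_i$, the variable $Z_j$ is bounded by $1$ and has mean zero by symmetry. So $|\mathbb E[Z_j;\mathcal G_i]|\le2p_0$. Also $\mathbb E[d_i;\mathcal G_i]\ge\bar d_i-2p_0$. Taking expectations in (12) proves the lemma. ∎

## F The Proof of Lemma 4.4

Fix $i$ and drop it from $a,\alpha,\beta,I,W,r,s$. Let $\lambda$ be the law of $v_i$ given $\mathcal F_i$.

### F.1 The Reduction to Two-Point Tests

Draw $\mathbf q\sim T_\rho x_i$ in $\mathcal H_i$, and let $P_\rho$ be its law given $\mathcal F_i$. The pair $(\mathbf o,\mathbf q)$ is independent of the seed, so the guarantee applies. Moreover $\langle\mathbf o,\mathbf q\rangle=\rho\epsilon/\epsilon_i$. Let $\hat\rho$ be the estimate multiplied by $\epsilon_i/\epsilon$. Given $\mathcal F_i$, it is a function of $\mathbf q$ alone.

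Let $\pi$ be the density of $\mathcal N(0,W^2)$. Integrating the guarantee gives

$$\delta\ge\mathbb E\int_{|\rho|\le4LW}\Big[\pi(\rho+\chi\epsilon_i)P_{\rho+\epsilon_i}\{\hat\rho<\rho\}+\pi(\rho-\chi\epsilon_i)P_{\rho-\epsilon_i}\{\hat\rho>\rho\}\Big]d\rho.$$

For $\chi=0$, each of the two probabilities has mean at most $\delta/2$. For $\chi=1$, we integrate the two-sided guarantee against $\pi$ and shift the variable in each tail. The laws $P_\rho$ have densities on a common sphere, so ties matter for only countably many $\rho$.

By Lemma A.1, under $P_{\rho\pm\epsilon_i}$ the part $y$ of the query has a density $g(y\mid\rho\pm\epsilon_i)$. Given $y$, the part $w$ has law $T_{t_\pm}\lambda$ for numbers $t_\pm=t_\pm(\rho,y)$. Put

$$A_\pm=\pi(\rho\pm\chi\epsilon_i)\,g(y\mid\rho\pm\epsilon_i),\qquad A_0=\pi(\rho)\,g(y\mid\rho).$$

We parametrize $(\rho,y)$ by $(\eta,\zeta)\in\mathbb R\times\mathbb R^i$ through

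$$\rho=W\eta,\qquad y=\rho a+\sqrt{(1-\rho^2)/D}\,(\beta\zeta_1,\zeta_2,\dots,\zeta_i),$$

and let $\mathcal B=\{|\eta|,|\zeta_1|\le4L,\ |\zeta|\le J\}$. Then

$$\delta\ge\mathbb E[f;\mathcal G_i],\qquad f=\int_{\mathcal B}\Big(\int\min\big(A_+T_{t_+}\lambda,\ A_-T_{t_-}\lambda\big)\Big)\,d\rho\,dy.\tag{13}$$

From now on we work on $\mathcal G_i$, where $I\le2N$ and $s=O(z)$.

### F.2 The Unrevealed Part

By Lemma A.1,

$$t_\pm=\frac{\beta\rho-\alpha\sqrt{1-\rho^2}\,\zeta_1/\sqrt D\pm\epsilon_i/\beta}{\sqrt{1-|y|^2}}.$$

We have $\epsilon_i/\beta\le\epsilon_i(\beta+\sqrt{I/D})\le2z(\beta W+D^{-1/2})$. On $\mathcal B$, therefore,

$$|t_\pm|\le7L(\beta W+D^{-1/2})\le\frac{\beta r}2+\frac\Lambda{4\sqrt D},\qquad1+\sqrt D\,|t_+-t_-|=O\big(\epsilon\sqrt{D+N}\big).$$

Now split the next vector $u_i$ by Lemma A.1. Its vector $\xi^{(i)}$ is independent of $(\mathcal F_i,v_i)$. With probability at least $1/3$, we have $\xi_1^{(i)}\le0$ and $D|\xi^{(i)}|^2\le J^2$. For each such value, revealing $u_i$ amounts to revealing $w_0\sim T_tv_i$ for a known $t\in[\beta r,1/2]$.

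Apply Lemma C.2 with this $t$ in place of $r$, then apply Lemma C.1, and average over these values of $\xi^{(i)}$. Uniformly on $\mathcal B$,

$$h^2(T_{t_+}\lambda,T_{t_-}\lambda)\le\bar h^2:=C\epsilon^2(D+N)\,\mathbb E\big[\Lambda^6\tau_i^2+\mathbf 1_{\rm bad}\mid\mathcal F_i\big],\tag{14}$$

where "bad" is the failure of the density bound in Lemma 4.2.

### F.3 The Revealed Part

Let $\mathsf E$ denote expectation over standard Gaussian $(\eta,\zeta)$. This law gives mass at most $\nu^4$ to the complement of $\mathcal B$. On $\mathcal B$ it agrees with $A_0\,d\rho\,dy$ up to a factor $1+\tilde O(\nu)$, by (S1). Put

$$b=\epsilon_i\sqrt{I(1+W^2)},\qquad b'=\chi\epsilon_i/W,\qquad S=b\zeta_1-b'\eta.$$

Under $\mathsf E$ we have $S\sim\mathcal N(0,s^2)$.

Let $f_1$ be the first axis. When $\rho$ is replaced by $\rho\pm\epsilon_i$, the same $y$ has parameter $\omega_\pm(\zeta\mp b_\rho f_1)$, where

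$$\omega_\pm=\sqrt{\frac{1-\rho^2}{1-(\rho\pm\epsilon_i)^2}}=1\pm\rho\epsilon_i+\tilde O(1/N),$$

$$b_\rho=\epsilon_i\sqrt{\frac I{1-\rho^2}}=b\Big(1+\frac{W^2(\eta^2-1)}2+\tilde O(1/N)\Big).$$

The Jacobian is $\omega_\pm^i$. By (S1), on $\mathcal B$,

$$\ln(A_\pm/A_0)=\pm S-s^2/2+Q_\pm+\tilde O(\nu),\tag{15}$$

$$Q_\pm=\tfrac12W^2(\eta^2-1)(\pm b\zeta_1-b^2)\pm W\epsilon_i\eta\,\big(i-|\zeta\mp bf_1|^2\big)=\tilde O(\sqrt\nu).$$

The terms $Q_\pm$ are much smaller on average. The generating function of the Hermite polynomials gives

$$\mathsf E[\mathrm{He}_j(\eta)\mathrm{He}_l(\zeta_1)\mid S]=(-b'/s)^j(b/s)^l\,\mathrm{He}_{j+l}(S/s).$$

After averaging over $\zeta_2,\dots,\zeta_i$, each term of $Q_\pm$ has $j+l\le3$. It has either $j=2$ and coefficient $\tilde O(W^2)$, or $j=1$ and coefficient $\tilde O(W\epsilon_i)$. Since $Wb'\le\epsilon_i$,

$$\mathsf E[Q_\pm\mid S]=\tilde O(\nu)(1+|S|^3)\qquad\text{whenever }s\ge z/2.\tag{16}$$

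### F.4 The Failure Probability

We use the identity $\mathsf Ee^{-|S|-s^2/2}=2\bar\Phi(s)$ and its consequence $\mathsf Ee^{-|S|}\ge c/(1+s)$.

*First, suppose $s\ge z/2$.* After reweighting by $e^{-|S|}/\mathsf Ee^{-|S|}$, the variable $S$ has density $O(e^{-|S|})$. By (15), we can choose $S_0$ with $\sqrt\nu\le S_0=\tilde O(\sqrt\nu)$ such that, for $|S|\ge S_0$, we have $|\ln(A_+/A_-)|\ge|S|$ and

$$\min(A_+,A_-)/A_0=e^{-|S|-s^2/2}\big(1+Q_{-\mathrm{sign}S}+\tilde O(\nu)\big).$$

For $|S|<S_0$, the last formula holds with error $\tilde O(\sqrt\nu)$, and this range has weight $O(S_0)$. By (16),

$$\int_{\mathcal B}\min(A_+,A_-)=2\bar\Phi(s)(1+\tilde O(\nu)).$$

Now apply (5) with (14), using its first bound for $|S|<S_0$ and its second bound elsewhere. The relative loss is at most

$$O(S_0\bar h)+O(\bar h^2)\int_{S_0}^\infty(1+1/x)e^{-x}dx\le O(L)\bar h^2+\tilde O(\nu).$$

So $f\ge2\bar\Phi(s)(1-X)_+$ for a nonnegative $X=O(L)\bar h^2+\tilde O(\nu)$.

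The function $x\mapsto2\bar\Phi(\sqrt x)$ is strictly convex. Its tangent at $z^2$ gives

$$2\bar\Phi(s)/\delta\ge\Psi:=1+\kappa(z^2-s^2),\qquad\kappa=\frac{\varphi(z)}{z\delta}\in\big[\tfrac12,C\big].\tag{17}$$

Hence $f/\delta\ge\Psi_+(1-X)_+$.

*Second, suppose $s<z/2$.* By (15) and the first bound in (5),

$$f\ge2\bar\Phi(s)\big(1-\bar h-\tilde O(\sqrt\nu)\big)_+.$$

The gap in (17) is at least its value at $s=z/2$. That value divided by $1+\kappa z^2$ is positive and continuous for $z\ge0.01$, and it tends to infinity with $z$. So $2\bar\Phi(s)/\delta\ge(1+c)\Psi$. Since $(1+c)(1-\bar h-\tilde O(\sqrt\nu))\ge1-O(\bar h^2)$, we again have $f/\delta\ge\Psi_+(1-X)_+$.

In both cases $\Psi\le O(L)$, so $f/\delta\ge\Psi-O(L)X$. By (13),

$$1\ge(1-2p_0)(1+\kappa z^2)-\kappa\,\mathbb E[s^2;\mathcal G_i]-O(L^2)\,\mathbb E\bar h^2-\tilde O(\nu).$$

Insert (14), use $\mathbb P(\mathrm{bad})\le p_0$, and divide by $\kappa\epsilon^2$. This proves the lemma. ∎

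## G The Proof of Theorem 4.1

On the event $\{\ell_J\le\bar\ell\}$ we have $\tau_i^2\le\ell_{i+1}-\ell_i=\bar\ell(d_i-d_{i+1})$. Hence $\mathbb E\tau_i^2\le\bar\ell(\bar d_i-\bar d_{i+1})+p_0$. Also $(D+N)\bar\ell\le4LN$. For $C_1$ large enough, Lemmas 4.3 and 4.4 therefore give, for $1\le i<J$,

$$\bar d_{i+1}\le\Big(1-\frac1K\Big)\bar d_i+\frac1K\Big(\frac{2(\bar N-N)}N+2W_i^2+\frac{2\chi}{NW_i^2}+2\sum_{j<i}r_j^2\bar d_j+B\nu\Big),\tag{18}$$

where $B=\tilde O(1)$. We may take $B\ge40J\Lambda^2$.

We first prove by induction that

$$\bar d_j\le\frac{20}{NW_j^2}+3B\nu.\tag{19}$$

For $j=0,1$ this holds because $\bar d_j\le1$. Suppose it holds for all $j\le i$. Then

$$2\sum_{j<i}r_j^2\bar d_j\le40J\Lambda^2/N+\tilde O(N^{-1/2})B\nu\le2B\nu.\tag{20}$$

Since $\bar N\le N$ and $W_i^2\le1/(NW_i^2)$, (18) yields

$$\bar d_{i+1}\le\frac{20-16/K}{NW_i^2}+3B\nu.$$

This implies (19) for $i+1$, because $W_{i+1}^2\le(1+\frac1{2K})W_i^2$. Thus (20) holds for every $i$.

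For $i\ge J/2$ we have $W_i^2=N^{\chi/2-1}$. By (20), the last bracket in (18) is then at most

$$\Gamma=\frac2N\big(\bar N-N+2\chi\sqrt N\big)+4B\nu.$$

Iterating (18) over the last $n=\lceil9KL\rceil$ rounds gives

$$0\le\bar d_J\le e^{-9L}+\big(1-(1-1/K)^n\big)\Gamma.$$

Hence $\Gamma\ge-2e^{-9L}\ge-\nu$, which is (4).

By (4), $\bar N>0.9N$, so $\bar\ell=\ell^*$. Therefore

$$k\ge\frac D2\log_2\Big(1+\frac{\bar N}D\Big)-\tilde O(1)\ge F_\chi-\tilde O(1),$$

where the first inequality is by Lemma 4.2. The second is by (4), since $x\mapsto\frac D2\log_2(1+x/D)$ has derivative $O(1/(N\nu))$ for $x\ge0.9N$. ∎
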